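\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}_p}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Two Stages of Sampling Are Necessary and Sufficient to Remove the Range
from the Estimation Error of the Shapley Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Two Stages of Sampling for Shapley Value Approximation}
\institute{}
\maketitle

\begin{abstract}
The Shapley value of a game given by an oracle is usually estimated by
sampling. Maleki \textit{et al.} bounded the error of this approach when the
range, $r$, of a player's marginal contributions is large compared with its
Shapley value $\phi_i$. With $m$ random orders of $n$ players, that is, $mn$
oracle calls, their bound has order $\sqrt{r\phi_i/m}$. We show that the same
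number of calls, made in two batches, gives every player of a monotone game an
error of order $\sqrt{\mu\phi_i/m}$, where $\mu$ is the average Shapley value.
Thus, the range disappears, and the squared error falls by a factor that can be
as large as $n$. More generally, in an arbitrary game, the variance
$\sigma_i^2$ in the classical bound is replaced by $\sigma_i^2/n+\mu\mu_i$,
where $\mu_i$ is the player's mean absolute marginal contribution and $\mu$ is
the average of the $\mu_i$. The algorithm needs no information about the game.
We then prove that two is the right number of batches: (i) no algorithm that
fixes its calls in advance improves on the bound of Maleki \textit{et al.}, and
(ii) no number of further batches improves on ours. These comparisons hold up
to logarithmic factors, and (i) and (ii) refer to the worst-case mean squared
error over monotone games.
\end{abstract}

\section{Introduction}

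The Shapley value \cite{shapley} pays each member of a coalition its expected
marginal contribution under a random order of arrival. It is used to share
costs, to measure voting power, and to attribute the behaviour of a learned
model to its features or training data. In many of these applications, the
value of a coalition comes from an expensive black box. The question is then
how much accuracy a given number of evaluations can buy.

Castro \textit{et al.} \cite{castro09} proposed averaging over $m$ random
orders, which costs $mn$ evaluations when there are $n$ players. Maleki
\textit{et al.} \cite{maleki} gave finite-sample bounds for this method. Their
main theorem concerns a player whose marginal contributions have a range, $r$,
far above their mean, $\phi_i$. It lowers the dependence of the error on the
range from $r$ to $\sqrt r$, giving $O(\sqrt{r\phi_i/m})$. This situation is
common. For instance, in a voting game, $r$ is $1$, the average Shapley value is
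$1/n$, and the bound asks for about $n^2$ evaluations before the error falls
below that average. The more recent guarantees for bounded games ask for the
same number (see Section~\ref{sec:related}).

This leaves open whether the factor $\sqrt r$ belongs to the problem or to the
method. We show that the answer depends on one thing: whether the algorithm may
look at some values \textit{once} before it chooses the remaining coalitions.
Call a batch of evaluations made in parallel a \textit{stage}, and let
$\lambda=\ln(mn)$. Our contributions are the following:
\begin{itemize}
\item We give a two-stage algorithm which, in \textit{every} game and with at
most $mn$ evaluations, estimates the Shapley value of each player $i$ to within
\[
O\Big(\lambda^2\sqrt{(\sigma_i^2/n+\mu\mu_i)\ln(1/\delta)/m}\Big)
\]
plus a negligible term, with probability $1-\delta$
(Theorem~\ref{thm:main}). Here, $\sigma_i^2$ and $\mu_i$ are the variance and
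the mean absolute value of the player's marginal contributions, and $\mu$ is
the average of the $\mu_i$. In the bound of Maleki \textit{et al.}, this
replaces $r$ by $r/n+\mu$. In monotone games, it replaces $r$ by the average
Shapley value.

\item We prove that one stage cannot achieve this. Over monotone games with
marginal contributions at most $r$ and average Shapley value at most $\bar\mu$,
every one-stage algorithm has mean squared error at least $r\bar\mu/m$, up to
logarithmic factors (Theorem~\ref{thm:minimax}(a)). The algorithm may use any
correlated sampling design and any estimator.

\item We prove that, over the same games, the optimal mean squared error is
$\bar\mu^2/m$, up to logarithmic factors, for every number of stages from two
upwards (Theorem~\ref{thm:minimax}(b)).
\end{itemize}

\noindent For example, consider monotone games with values in $[0,1]$, and a
root mean squared error of $\epsilon/n$ per player. Up to logarithmic factors,
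this takes $n^2/\epsilon^2$ evaluations in one stage, and $n/\epsilon^2$ in two
or more. Note that several of our tools are borrowed, and we credit them in
Section~\ref{sec:related}. To our knowledge, the two-stage bound and the
one-stage lower bound are new.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:related}
reviews earlier work. Section~\ref{sec:two} presents and analyses the
algorithm. Section~\ref{sec:lower} proves the lower bounds, and
Section~\ref{sec:conc} concludes.

\section{Preliminaries}
\label{sec:prelim}

A game consists of a set $N$ of $n\ge2$ players and a characteristic function
$v:2^N\to\mathbb{R}$. We identify coalitions with vectors in $\{0,1\}^n$. The
\textit{marginal contribution} of $i$ at a coalition $x$ is
$\Delta_i(x)=v(x\cup\{i\})-v(x\setminus\{i\})$. The game is \textit{monotone}
if all marginal contributions are non-negative. With $P_i$ denoting the
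predecessors of $i$ in a uniformly random order, we write
\[
\phi_i=\E[\Delta_i(P_i)],\quad \mu_i=\E|\Delta_i(P_i)|,\quad
s_i^2=\E[\Delta_i(P_i)^2],\quad \sigma_i^2=s_i^2-\phi_i^2 .
\]
Thus, $\phi_i$ is the Shapley value. We also set $V=\sum_i\mu_i$ and $\mu=V/n$.
In a monotone game, $\mu_i=\phi_i$ and $V=v(N)-v(\emptyset)$.

If the marginal contributions of $i$ have range $r_i$, then
\begin{equation}
\label{eq:range}
\sigma_i^2\le r_i\mu_i .
\end{equation}
Indeed, let $a$ be the point of their convex hull that is nearest to zero. Then
$|\Delta_i-a|\le\min\{r_i,|\Delta_i|\}$, and
$\sigma_i^2\le\E[(\Delta_i-a)^2]$.

Let $\Pp$ be the law of a coalition that contains each player independently
with probability $p$. Giving the players independent uniform arrival times
shows that $P_i$ can be drawn by choosing $p$ uniformly in $[0,1]$, and then a
subset of $N\setminus\{i\}$ from $\Pp$ \cite{owen}. In particular, the function
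$I(p)=\sum_k\E_{\Pp}|\Delta_k|$ satisfies $\int_0^1I(p)\,dp=V$.

A \textit{$k$-stage algorithm} evaluates $v$ on $k$ successive batches of
coalitions. Each batch may depend on random bits and on the values returned for
earlier batches. The total number of evaluations must never exceed $T=mn$,
where $m$ is a positive integer, and we put $\lambda=\ln T$. All constants,
including those in $O(\cdot)$ and $\Omega(\cdot)$, are absolute.

\section{Related Work}
\label{sec:related}

We first recall the bound that we improve, then the later estimators, and
finally the techniques on which we build.

\subsection{Estimating the Shapley value using simple random sampling}

The mean of $m$ sampled marginal contributions has variance $\sigma_i^2/m$.
Theorem~1 of \cite{maleki} bounds the probability that it deviates by
$\epsilon$ by $d\exp(-cm\epsilon^2/\phi_i)$, for some constants $c,d$. This
expression changes when $v$ is rescaled, so $c$ has to absorb a factor $1/r$.
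We read the theorem as applying to contributions in $[0,r]$ and to
$\epsilon=O(\phi_i)$. It then follows from Bernstein's inequality, which gives,
with probability $1-\delta$,
\begin{equation}
\label{eq:old}
|\hat\phi_i-\phi_i|=O\Big(\sqrt{r\phi_i\ln(1/\delta)/m}+r\ln(1/\delta)/m\Big).
\end{equation}
Stratification by coalition size \cite{maleki} can use a pilot sample
\cite{castro17} or sequential variance estimates \cite{burgess} to allocate the
budget. These methods replace $\sigma_i^2$ by variances within strata, which in
the worst case are of the same order.

\subsection{Estimating all Shapley values from shared samples}

Another line of work uses each evaluation for many players at once. It includes
group testing \cite{jia}, SVARM \cite{svarm}, and estimators based on regression
\cite{musco,chen25}. SVARM has variance $O(\log n/T)$ times the variance of the
\textit{coalition values}, and the regression bounds depend on the residual of
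an additive fit. For games with bounded values, the best bound of which we are
aware is due to Li \textit{et al.} \cite{adalina}, who obtain Euclidean error
$\epsilon$ from $O(n\epsilon^{-2}\log(1/\delta))$ evaluations. These algorithms
all choose their coalitions in one stage, so Theorem~\ref{thm:minimax}(a)
applies to them. Liu \textit{et al.} \cite{ease} use a pilot stage to tune a
sampling distribution and a surrogate game. Our second stage is of a different
kind, since it returns to individual coalitions of the first. Lower bounds for
\textit{exact} computation are given in \cite{uribarri}.

\subsection{Local search, multilevel sampling and information inequalities}

Changing many coordinates at once in order to detect rare influential ones is
an established idea in the study of Boolean functions \cite{ron,kms}, as is
locating such a coordinate by bisection \cite{cs}. In a monotone game,
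bisection along a random order finds the player who crosses a random threshold,
and this gives an error comparable to ours. However, it needs about $\log_2n$
stages, its two-stage version spends about $\sqrt n$ evaluations per sample,
and it relies on monotonicity.

Our algorithm uses a telescoping sum over scales, as in multilevel Monte Carlo
\cite{giles,rhee}. It also uses the coalition distribution of SVARM
\cite{svarm}, inverse probability weights \cite{ht}, and pivotal rounding
\cite{deville,srinivasan}. The one-stage lower bound uses the van Trees
inequality \cite{gill}. Hiding information behind a random function of unknown
coordinates is familiar from non-adaptive junta testing \cite{junta}; we do so
at all scales simultaneously. The bound for many stages is a counting argument
of the kind used in distributed estimation \cite{zhang}. Beyond textbook
inequalities, everything that we need is proved below.

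\section{Two-stage Sampling}
\label{sec:two}

Computing all marginal contributions at a coalition costs $n$ evaluations, and
most of these are wasted when large contributions are rare. Instead, our first
stage perturbs many coalitions a few times each, to see where, and at which
scale, the value varies. The second stage spends its budget in those places,
finding the responsible players by changing many players at once. Throughout
this section,
\[
L=\lceil20\lambda\rceil,\quad J=\lceil\log_2n\rceil,\quad
t_j=2^{-j}\ \ (1\le j\le J),\quad t_{J+1}=0 .
\]

\subsection{Decomposing a marginal contribution into scales}
\label{sec:scales}

Given $p$ and $t\in[0,1/2]$, a \textit{$t$-perturbation} of a coalition is
obtained by letting each member leave with probability $t(1-p)$, and each
non-member join with probability $tp$, all independently. This operation
preserves $\Pp$. If $x$ is drawn from $\Pp$ and $y$ is a $t$-perturbation of
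it, then
\begin{equation}
\label{eq:hybrid}
\E|v(x)-v(y)|\le2tp(1-p)I(p).
\end{equation}
To see this, pass from $x$ to $y$ one coordinate at a time. Coordinate $k$
changes with probability $2tp(1-p)$, independently of the other coordinates,
whose law is always $\Pp$.

Now, fix a player $i$. Draw $p$ uniformly, and $z\subseteq N\setminus\{i\}$
from $\Pp$. Let $y_1,\dots,y_L,y'_1,\dots,y'_L$ be independent
$t$-perturbations of $z$ within $N\setminus\{i\}$. We call
$A_l=v(y_l\cup\{i\})$ the \textit{upper values}, and $B_l=v(y_l')$ the
\textit{lower values}, at scale $t$. Their \textit{gap}, $Y$, is the point
nearest to zero in the interval
\[
[\min_lA_l-\max_lB_l,\ \max_lA_l-\min_lB_l].
\]
Let $D=\E[\,|\Delta_i(y_1)|\mid p,z]$. Since perturbation preserves $\Pp$, we
have $\E D=\mu_i$ and $\E[D^2]\le s_i^2$. The next lemma shows that the gap is
controlled by player $i$, although all the other players are being perturbed.

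\begin{lemma}
\label{lem:gap}
$\E[(|Y|-4D)_+]\le12(3/4)^{L-1}V$.
\end{lemma}

\begin{proof}
Condition on $p$ and $z$, and let $\beta$ be a median of $v(y_1)$. By Markov's
inequality, $\Pr(|\Delta_i(y_l)|>4D)\le1/4$. Hence,
$\Pr(A_l\le\beta+4D)\ge1/4$, while $\Pr(B_l\ge\beta)\ge1/2$. If $Y>4D$, then
either all $A_l$ exceed $\beta+4D$, or all $B_l$ are below $\beta$. The case
$Y<-4D$ is symmetric. Therefore, $|Y|>4D$ implies an event that depends only on
the samples with $l\ge2$, and has probability at most $4(3/4)^{L-1}$. Since
$|Y|\le|A_1-B_1|$, averaging over $p$ and $z$ gives
\[
\E[(|Y|-4D)_+]\le4(3/4)^{L-1}\,\E|A_1-B_1| .
\]
We have $\E|A_1-B_1|\le\mu_i+2\E|v(y_1)-v(z)|$. Conditioning on the absence of
$i$ multiplies $I(p)$ by at most $1/(1-p)$. Thus, \eqref{eq:hybrid}, applied on
$N\setminus\{i\}$, gives $\E[\,|v(y_1)-v(z)|\mid p]\le2tpI(p)\le I(p)$. It
follows that $\E|A_1-B_1|\le3V$. \qed
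\end{proof}

For the same $p$ and $z$, take independent samples at all the scales $t_j$, and
denote the resulting quantities by $Y_j$ and $D_j$. Note that
$Y_{J+1}=\Delta_i(z)$. The \textit{spread} of a list of numbers is its maximum
minus its minimum. Let $w_j^+$ be the spread of the $2L$ upper values at scales
$t_j$ and $t_{j+1}$, and define $w_j^-$ likewise for the lower values. With
$0/0=0$, set
\begin{equation}
\label{eq:Z}
Z_0=Y_1\mathbf{1}[p\le1/2],\qquad
Z_j=(Y_{j+1}-Y_j)\frac{w_j^+}{w_j^++w_j^-}\quad(1\le j\le J).
\end{equation}
Let $Z_j^*$ be the same variables for the game $v^*(x)=-v(N\setminus x)$. This
game has the same $\mu_i$, $s_i$ and $V$ as $v$.

\begin{lemma}
\label{lem:dec}
We have $\phi_i=\sum_{j=0}^J(\E Z_j+\E Z_j^*)$, and $|Z_j|\le w_j^+$ for
$j\ge1$. Moreover, $Z_j=Z_j'+Z_j''$, where $|Z_j'|\le|Z_j|$ and
\[
\E|Z_j'|\le8\mu_i,\qquad\E[Z_j'^2]\le64s_i^2,\qquad
\E|Z_j''|\le24(3/4)^{L-1}V .
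\]
The same bounds hold for $v^*$.
\end{lemma}

\begin{proof}
Both $Y_j$ and $Y_{j+1}$ lie in the difference of the convex hulls of the $2L$
upper and the $2L$ lower values. This interval has length $w_j^++w_j^-$, so
$|Y_{j+1}-Y_j|\le w_j^++w_j^-$, and $|Z_j|\le w_j^+$.

Couple the experiments for $v$ and $v^*$ by replacing $p$ with $1-p$, taking
complements within $N\setminus\{i\}$, and exchanging $y_l$ with $y_l'$. The
upper values of $v^*$ are then the negated lower values of $v$, and vice versa.
This preserves every gap, and exchanges $w_j^+$ with $w_j^-$. Hence, almost
surely, $Z_0+Z_0^*=Y_1$ and $Z_j+Z_j^*=Y_{j+1}-Y_j$. The sum telescopes to
$\Delta_i(z)$, whose mean is $\phi_i$.

Finally, let $Z_j'$ be $Z_j$ clipped to absolute value at most
$4(D_j+D_{j+1})$, where $D_0=0$. The first two bounds follow from the moments
of $D$. The third follows from Lemma~\ref{lem:gap}, since
$|Z_j''|\le(|Y_j|-4D_j)_++(|Y_{j+1}|-4D_{j+1})_+$, where $Y_0=0$. \qed
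\end{proof}

The inequality $|Z_j|\le w_j^+$ is what makes two stages enough. As we show
next, the upper values of all the players can be obtained cheaply, and they
bound $Z_j$ before any lower value has been seen.

\subsection{Sharing the evaluations among the players}

Let $H=\sum_{k=1}^n1/k$. To draw an \textit{anchor} $(p,x)$, choose
$k\in\{1,\dots,n\}$ with probability $1/(kH)$, choose $x$ uniformly among the
coalitions of size $k$, and choose $p$ from the $\mathrm{Beta}(k,n-k+1)$
distribution. The joint density is
\begin{equation}
\label{eq:anchor}
p^{|x|-1}(1-p)^{n-|x|}/H=\Pp(x)/(pH)\qquad(x\ne\emptyset).
\end{equation}
Thus, each player $i$ belongs to $x$ with probability $1/H$. Given that it
does, the pair $(p,x\setminus\{i\})$ has the law of $(p,z)$ in
Section~\ref{sec:scales}.

A \textit{design} at scale $t>0$ for this anchor is drawn as follows. Let
$\alpha=t(1-p)$. Let $E$ contain each non-member of $x$ independently with
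probability $tp$, and give each $l\in x$ an independent uniform label
$U_l\in[0,1)$. For integers $k\ge0$, put
\[
x^{(k)}=E\cup\{l\in x:\ U_l\notin[k\alpha,(k+1)\alpha)\bmod1\}.
\]
Each $x^{(k)}$ is a $t$-perturbation of $x$. The \textit{upper coalition} of
$i\in x$ is $x^{(0)}$ if $U_i\ge\alpha$, and $x^{(1)}$ otherwise. It contains
$i$, because $\alpha\le1/2$. The \textit{lower coalition} of $i$ is
$x^{(\lfloor U_i/\alpha\rfloor)}$, which does not contain $i$. Both choices
depend only on $U_i$, so on $N\setminus\{i\}$ each is a $t$-perturbation of
$x\setminus\{i\}$. At scale $0$, we set $x^{(0)}=x^{(1)}=x$, and the upper and
lower coalitions of $i$ are $x$ and $x\setminus\{i\}$.

Consequently, one design supplies an upper value for every member of $x$ with
two evaluations. Alternatively, it supplies a lower value for every member with
at most $\min\{n,\lceil1/\alpha\rceil\}$ evaluations (at most $n$ at scale
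$0$).

We divide the work into $2(J+1)$ strata, one for each game in $\{v,v^*\}$ and
each $j\in\{0,\dots,J\}$. For an anchor $a=(p,x)$ in stratum $j\ge1$, we draw
$L$ designs for the upper values and $L$ for the lower values, at each of the
scales $t_j$ and $t_{j+1}$, all independently. For $j=0$, we use the scale
$t_1$ only. Let $Z_{a,i}$ be given by \eqref{eq:Z} for $i\in x$, and let it be
zero for $i\notin x$. For $j\ge1$, the lower values cost at most
\[
c_a=2L\min\Big\{n,\frac{4}{t_j(1-p)}\Big\}
\]
evaluations; for $j=J$, this uses $4/t_J\ge n$. For $j=0$, nothing needs to be
evaluated unless $p\le1/2$. In that case $\alpha\ge1/4$, so the upper and lower
values together cost at most $6L$.

Algorithm~\ref{alg} gives the procedure for a budget $S$ with
$24Ln\le S\le T$. Since $J+1\le n$, its parameter $M$ is at least $1$.

\begin{algorithm}[tb]
\caption{Two-stage Sampling Algorithm}
\label{alg}
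\KwIn{Oracle for $v$, parameter $L$, budget $S\ge24Ln$}
\KwOut{An estimate $\tilde\phi_i$ for every player $i$}
Draw $M=\lfloor S/(24L(J+1))\rfloor$ anchors in each stratum, with their
designs, all independently\;
\textbf{Stage 1.} For each anchor with $j=0$, compute all $Z_{a,i}$, and set
$\pi_a=\xi_a=1$. For each anchor with $j\ge1$, evaluate $x^{(0)}$ and $x^{(1)}$
in its $2L$ upper designs, and let $w_a$ be the spread of these $4L$ values\;
Over the anchors with $j\ge1$, set $W=\sum_aw_ac_a$ and
$\pi_a=\min\{1,Sw_a/(4W)\}$, with $0/0=0$\;
Round these $\pi_a$ to $\xi_a\in\{0,1\}$ as described in the text\;
\textbf{Stage 2.} For each anchor with $j\ge1$ and $\xi_a=1$, evaluate its
lower values, and compute all $Z_{a,i}$\;
Return $\tilde\phi_i=\frac HM\sum_{a:\,\xi_a=1}Z_{a,i}/\pi_a$\;
\end{algorithm}

The rounding works on a copy of the vector $(\pi_a)$. While two entries $a,b$
are fractional, move them along the direction $(1/c_a,-1/c_b)$ to one of the
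two points where this line leaves $[0,1]^2$, with probabilities that preserve
their means. If one fractional entry remains, round it at random, preserving
its mean. Every entry is a martingale, and every product of two distinct
entries is a supermartingale. Therefore,
\begin{equation}
\label{eq:round}
\E\xi_a=\pi_a,\qquad\E[\xi_a\xi_b]\le\pi_a\pi_b\quad(a\ne b).
\end{equation}
The sum $\sum_ac_a\pi_a\le S/4$ is preserved until the last step, which adds at
most $2Ln\le S/4$. Thus, the second stage costs at most $S/2$. The first costs
at most $2(J+1)M\cdot6L\le S/2$, so the budget is always respected.

\subsection{Bounding the estimation error when nothing is known about the game}

\begin{lemma}
\label{lem:run}
The output of Algorithm~\ref{alg} is unbiased, and
\[
\E|\tilde\phi_i-\phi_i|
=O\Big(\lambda^2\sqrt{(\sigma_i^2+V\mu_i)/S}+\mu/T^2\Big).
\]
\end{lemma}

\begin{proof}
The variables $Z_{a,i}$ are defined whether or not they are evaluated, and
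\eqref{eq:round} holds conditionally on all anchors and designs. For $j\ge1$,
Lemma~\ref{lem:dec} gives $|Z_{a,i}|\le w_a$. In particular, $Z_{a,i}=0$
whenever $\pi_a=0$, and we drop such terms. The conditional mean of
$\tilde\phi_i$ is therefore $\frac HM\sum_aZ_{a,i}$. By \eqref{eq:anchor} and
Lemma~\ref{lem:dec}, its expectation is $\phi_i$.

Split $Z_{a,i}=Z'_a+Z''_a$ as in Lemma~\ref{lem:dec}, and split
$\tilde\phi_i=X'+X''$ accordingly. Since $(3/4)^L\le T^{-5}$,
\begin{equation}
\label{eq:rest}
\E|X''-\E X''|\le\frac{2H}M\sum_a\E|Z_a''|\le96(J+1)(3/4)^{L-1}V=O(\mu/T^2).
\end{equation}

Next, we bound $\E W$. For an anchor in stratum $j\ge1$, the spread $w_a$ is at
most a sum of $4L$ terms $|v(y)-v(x)|$ (or the same for $v^*$), where each $y$
is a perturbation of $x$ at a scale at most $t_j$. By \eqref{eq:hybrid} and
\eqref{eq:anchor},
\[
\E[w_ac_a]\le\int_0^1\frac1{pH}\cdot4L\cdot2t_jp(1-p)I(p)\cdot
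\frac{8L}{t_j(1-p)}\,dp=\frac{64L^2V}H .
\]
Note that the scale cancels. Summing over the anchors gives
$\E W\le128JML^2V/H$.

Apply \eqref{eq:round} separately to the positive and the negative $Z_a'$. This
shows that, given the anchors and designs, the variance of $X'$ is at most
$2(H/M)^2\sum_aZ_a'^2/\pi_a$. For $j\ge1$, let $W_{-a}=W-w_ac_a$. Since
$4c_a\le S$, we have $1/\pi_a\le2+4W_{-a}/(Sw_a)$. As $|Z_a'|\le w_a$, it
follows that
\[
Z_a'^2/\pi_a\le2Z_a'^2+4|Z_a'|\,W_{-a}/S .
\]
For $j=0$, this is trivial with $W_{-a}=W$. In both cases, $W_{-a}$ is
independent of $Z_a'$. The conditional mean of $X'$ is a sum of independent
terms, so its variance is at most $(H/M)^2\sum_a\E[Z_a'^2]$. Adding the two
parts, and using Lemma~\ref{lem:dec},
\begin{align*}
\Var[X']&\le\frac{H^2}{M^2}\Big(5\sum_a\E[Z_a'^2]
+\frac{8\,\E W}S\sum_a\E|Z_a'|\Big)\\
&\le\frac{640H(J+1)s_i^2}M+\frac{2^{14}J(J+1)L^2V\mu_i}S .
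\end{align*}
Now, $M\ge S/(48L(J+1))$, and $H$, $J$ and $L$ are all $O(\lambda)$. Also,
$s_i^2\le\sigma_i^2+\mu_i^2\le\sigma_i^2+V\mu_i$. Hence,
$\Var[X']=O(\lambda^4(\sigma_i^2+V\mu_i)/S)$. Together with \eqref{eq:rest},
this proves the lemma. \qed
\end{proof}

\begin{theorem}
\label{thm:main}
There is a constant $C$ for which the following holds. Let $0<\delta\le1/2$ and
$m\ge C\lambda\ln(1/\delta)$. A two-stage algorithm, given only $n$, $m$ and
$\delta$, makes at most $mn$ evaluations and returns estimates such that, for
every game and each player $i$, with probability at least $1-\delta$,
\[
|\hat\phi_i-\phi_i|\le
C\lambda^2\sqrt{\frac{(\sigma_i^2/n+\mu\mu_i)\ln(1/\delta)}m}
+\frac{C\mu}{(mn)^2}.
\]
\end{theorem}

\begin{proof}
Let $k$ be the least odd integer with $k\ge8\ln(1/\delta)$. Run $k$ independent
copies of Algorithm~\ref{alg} in parallel, each with $S=T/k$, and let
$\hat\phi_i$ be the median of their outputs for $i$. The condition on $m$
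ensures that $S\ge24Ln$. By Markov's inequality, each copy is within four times
the bound of Lemma~\ref{lem:run} with probability at least $3/4$. By
Hoeffding's inequality, so is the median, except with probability
$e^{-k/8}\le\delta$. It remains to substitute $S=mn/k$ and $V=n\mu$. \qed
\end{proof}

Replacing $\delta$ by $\delta/n$ covers all the players simultaneously. By
\eqref{eq:range}, the quantity $\sigma_i^2/n+\mu\mu_i$ is at most
$(r_i/n+\mu)\mu_i$. In a monotone game, we also have $r_i\le V=n\mu$, and so
\begin{equation}
\label{eq:mono}
|\hat\phi_i-\phi_i|=O\Big(\lambda^2\sqrt{\mu\phi_i\ln(1/\delta)/m}
+\mu/(mn)^2\Big).
\end{equation}
This is \eqref{eq:old} with the average Shapley value in place of the range.
The price is the factor $\lambda^2$, so the bound is an improvement once
$r/\mu$ exceeds a constant times $\lambda^4$. Observe also that the term
$\sigma_i^2/(mn)$ is the order of the variance that simple random sampling
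would attain if the entire budget were spent on player $i$.

\section{Lower Bounds for One Stage and for Many}
\label{sec:lower}

For $0<\bar\mu\le r\le n\bar\mu$, let $\mathcal{G}(r,\bar\mu)$ be the class of
games with $v(\emptyset)=0$, with all marginal contributions in $[0,r]$, and
with $v(N)\le n\bar\mu$. Define
\[
R_k=\inf\ \sup_{v\in\mathcal{G}(r,\bar\mu)}\
\E\Big[\frac1n\sum_{i\in N}(\hat\phi_i-\phi_i)^2\Big],
\]
where the infimum is over $k$-stage algorithms with at most $mn$ evaluations.
We write $R_\infty$ when the number of stages is unrestricted.

\begin{theorem}
\label{thm:minimax}
There are constants $c,C>0$ such that, for $n\ge C$ and $mn\le\exp(n^{1/4})$:
\begin{enumerate}
\item[(a)] if $m\ge r/\bar\mu$, then
$\displaystyle\ \frac{c}{\lambda^6}\cdot\frac{r\bar\mu}m\le R_1\le
\frac{r\bar\mu}m$;
\item[(b)] if $m\ge C\lambda^2$, then
$\displaystyle\ \frac{c}{\lambda^5}\cdot\frac{\bar\mu^2}m\le R_\infty\le R_2\le
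C\lambda^5\cdot\frac{\bar\mu^2}m$.
\end{enumerate}
\end{theorem}

The upper bound in (a) is attained by simple random sampling, in view of
\eqref{eq:range}. For the one in (b), use \eqref{eq:mono} with $\delta=T^{-3}$,
and clip the estimates to $[0,r]$. The failure event then contributes at most
$r^2T^{-3}\le\bar\mu^2/m$.

For the lower bounds, we rescale so that $\bar\mu=1$ and $1\le r\le n$. We draw
the game at random, independently of the algorithm, so we may fix the
algorithm's random bits. We may also assume that its output is bounded. The
parameters and auxiliary symbols are defined afresh in each subsection, and $n$
is assumed to be large.

\subsection{Bounding the estimation error from below when there is one stage}

The idea is to hide an additive game under noise at every scale, and to round
the result to a multiple of $r$. A pair of distant coalitions reveals little,
because of the noise. A pair of close coalitions reveals something only if its
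value is near a rounding threshold, and a one-stage algorithm cannot arrange
this.

\subsubsection{The noise.}
Let $L=\lceil100\lambda\rceil$, so that $(7/8)^L\le T^{-13}$ and $L\le n/8$.
Let $J$ be the largest integer with $2^J\le n/32$. For $0\le j\le J$, put
\[
d_j=2^j,\qquad b_j=\min\{d_j,r\},\qquad a_j=\sqrt{b_jd_j}.
\]
For $1\le j\le J$, let $A_j$ be an $L\times n$ matrix whose entries are
independent, equal to each of $\pm b_j$ with probability $1/(2b_j)$, and zero
otherwise. Denote its $i$th column by $A_{j,i}$, and the collection of these
matrices by $A$. For $\tau\in[0,1)$, define the labels
\[
\ell_0(x,\tau)=x,\qquad
\ell_j(x,\tau)=\lfloor4A_jx/a_j+\tau\mathbf{1}\rfloor\in\mathbb{Z}^L,\qquad
\ell_{J+1}(x,\tau)=0 .
\]
We say that $x$ and $y$ \textit{collide at level $j\le J$} if
$\ell_j(x,\tau)=\ell_j(y,\tau')$ for some $\tau,\tau'$. If their Hamming
distance is $d\ge d_j$, then
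\begin{equation}
\label{eq:collide}
\Pr(x\text{ and }y\text{ collide at level }j)\le(7/8)^L .
\end{equation}
For $j=0$, they cannot collide. For $j\ge1$, a collision requires each of the
$L$ independent coordinates $X$ of $A_j(x-y)$ to satisfy $|X|<a_j/2$. However,
$\E[X^2]=db_j\ge a_j^2$, and $\E[X^4]\le db_j^3+3d^2b_j^2\le4d^2b_j^2$. The
Paley--Zygmund inequality thus gives $\Pr(|X|\ge a_j/2)\ge9/64>1/8$.

A \textit{cell} of level $j\in\{0,\dots,J\}$ is a triple $u=(j,z,z')$. Let
$a_u=a_j$, and let $\chi_u(x)$ be the measure of the set of $\tau$ for which
$\ell_j(x,\tau)=z$ and $\ell_{j+1}(x,\tau)=z'$. For each $x$ and each level,
these weights sum to $1$. At most $2L+1$ of them are non-zero, since each label
coordinate jumps at most once as $\tau$ increases.

Let $f(s)=\cos^2(\pi s/2)$ on $[-1,1]$, and $f=0$ elsewhere. This is a
continuously differentiable density with mean zero, and $\int f'^2/f=\pi^2$.
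Draw independent variables $h_u$ with density $f$, and set
\[
G(x)=\sum_ua_u\chi_u(x)h_u .
\]
For $1\le j\le J$, adding player $i$ changes $\ell_j$ on a set of $\tau$ of
measure at most $4\|A_{j,i}\|_1/a_j$. Since $a_j\le a_{j+1}$, and level $0$
changes by at most $2$, the marginal contributions of $i$ to $G$ are at most
$2+16\sum_j\|A_{j,i}\|_1$ in absolute value.

\subsubsection{The game.}
Fix a set $N_0$ of $L$ players. Draw independent uniform variables
$U(y)\in[0,1)$ for $y\subseteq N_0$, and independent $\theta_1,\dots,\theta_n$
with density $f$. Define
\begin{align*}
g_i&=3+16\sum_{j=1}^J\|A_{j,i}\|_1+r\mathbf{1}[i\in N_0],\\
F(x)&=\langle g+\theta,x\rangle+G(x)+rU(x\cap N_0),\qquad
q(x)=r\lfloor F(x)/r\rfloor .
\end{align*}
The marginal contributions of $i$ to $F$ lie in $[0,2g_i]$, so those to $q$ lie
in $[0,2g_i+r]$. We always have $g_i\le20JLr$. Since $\E\|A_{j,i}\|_1=L$, the
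event $\mathcal{E}_1=\{\sum_ig_i\le80JLn\}$ has probability at least $3/4$. On
this event, $|q|\le K$, where $K=100JLn$. Let $\omega(k)=(1-4|k/n-1/2|)_+$, and
\[
v(x)=\omega(|x|)\,q(x)+4K|x|/n .
\]
The function $\omega$ vanishes outside $(n/4,3n/4)$, and has slope at most
$4/n$. Hence, on $\mathcal{E}_1$, we have $v(\emptyset)=0$ and $v(N)=4K$, and
the marginal contributions of $i$ lie in $[0,2g_i+r+8K/n]$. That is,
$v/\Gamma\in\mathcal{G}(r,1)$ for $\Gamma=1000JL=O(\lambda^2)$.

\subsubsection{Its Shapley value.}
Averaging over $U$, and then over the $h_u$, gives
$\E[q(x)\mid A,\theta]=\langle g+\theta,x\rangle$. By linearity,
$\psi_i=\E[\phi_i(v)\mid A,\theta]$ is affine in $\theta$. Its derivative in
$\theta_i$ is the Shapley value of $i$ in the game $\omega(|x|)x_i$, namely
\begin{equation}
\label{eq:slope}
\partial\psi_i/\partial\theta_i=\bar\omega:=\frac1n\sum_{k=1}^n\omega(k)\ge1/5 .
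\end{equation}
We claim that
\begin{equation}
\label{eq:average}
\E[\mathbf{1}_{\mathcal{E}_1}(\phi_i(v)-\psi_i)^2]\le T^{-8}.
\end{equation}
Up to a constant, $\phi_i(v)$ is the difference of two averages of
$\omega(|x|)q(x)$, one over $x=P_i\cup\{i\}$ and one over $x=P_i$. Given $A$
and $\theta$, the values $q(x)$ and $q(y)$ are independent, unless $x$ and $y$
collide at some level or agree on $N_0$. On $\mathcal{E}_1$, the conditional
variance of either average is therefore at most $K^2$ times the probability
that this happens for two independent draws $x,y$ with sizes in $(n/4,3n/4)$.

Condition on $y$ and on such a size for $x$. Then $x\setminus\{i\}$ is uniform
over at least $2^{0.8n}$ sets, whereas a Hamming ball of radius $n/32$ has at
most $2^{0.21n}$ points. Thus, $x$ and $y$ are at distance at least $d_J$,
except with probability $2^{-n/2}$. In that case, by \eqref{eq:collide}, they
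collide with probability at most $J(7/8)^L$ over $A$. Finally, reveal the
membership in $x$ of the players of $N_0\setminus\{i\}$ one at a time. Each
outcome has conditional probability at most $(3n/4)/(n-1-L)\le7/8$, so $x$ and
$y$ agree on $N_0$ with probability at most $(7/8)^{L-1}$. The left side of
\eqref{eq:average} is therefore at most $4K^2(2^{-n/2}+(J+2)T^{-13})$, which
proves the claim.

\subsubsection{What the evaluations reveal.}
Let $Q$ be the set of at most $T$ coalitions that the algorithm evaluates. It
does not depend on the game. Let $\mathcal{E}_2$ be the event that, at every
level $j$, any two colliding members of $Q$ are at distance less than $d_j$. By
\eqref{eq:collide} and the union bound,
$\Pr(\mathcal{E}_1\cap\mathcal{E}_2)\ge1/2$. Both events depend only on $A$.
Until further notice, fix $A$ in their intersection.

For every $j\le J$, and every value $z$ that $\ell_j$ takes on $Q\times[0,1)$,
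choose a coalition $\rho_j(z)\in Q$ at which it is taken. Put $\rho_{J+1}=0$.
For each cell $u=(j,z,z')$ with $\chi_u(x)>0$ for some $x\in Q$, define
\[
e_u=(\rho_j(z)-\rho_{j+1}(z'))/a_j\in\mathbb{R}^n,\qquad
Z_u=h_u+\langle\theta,e_u\rangle .
\]
The vector $e_u$ has at most $64d_j$ non-zero entries. For $j<J$, this is
because the two representatives are within distances $d_j$ and $d_{j+1}$ of
$x$. For $j=J$, it is because $n<64d_J$. Hence,
\begin{equation}
\label{eq:shift}
\|e_u\|_2^2\le64/b_j,\qquad\text{and}\qquad|Z_u|\le65\ \text{ if }d_j\le r .
\end{equation}
For $x\in Q$ and every $\tau$, the differences
$\rho_j(\ell_j(x,\tau))-\rho_{j+1}(\ell_{j+1}(x,\tau))$ sum to $x$. Integrating
over $\tau$ gives $x=\sum_ua_u\chi_u(x)e_u$, and therefore
\begin{equation}
\label{eq:absorb}
F(x)=\langle g,x\rangle+rU(x\cap N_0)+\sum_ua_u\chi_u(x)Z_u\qquad(x\in Q).
\end{equation}

We now give the algorithm more information than the oracle does. Reveal $A$ and
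$U$, and process the levels $j=J,\dots,0$ in turn. Let $F_j(x)$ be the right
side of \eqref{eq:absorb} without the cells of levels at most $j$. At level
$j$, first declare $x\in Q$ \textit{settled} if $d_j\le r$ and $F_j(x)$ is at
distance more than $130d_j$ from $r\mathbb{Z}$. Then, for each $x\in Q$ that
has not been settled at this or an earlier step, reveal $Z_u$ for all cells $u$
of level $j$ with $\chi_u(x)>0$.

By \eqref{eq:shift}, if $d_j\le r$, then
$|F(x)-F_j(x)|\le65\sum_{l\le j}d_l<130d_j$. Thus, $q(x)$ is known once $x$ is
settled. If $x$ is never settled, then $F(x)$ itself is known. The revealed
data therefore determine all the answers of the oracle. Because of $U$, the
value $F_j(x)$ is uniform modulo $r$. Hence, $x$ remains unsettled at level $j$
with probability at most $260b_j/r$. Combining this with \eqref{eq:shift},
\begin{equation}
\label{eq:info}
\E\sum_{u\text{ revealed}}\|e_u\|_2^2\le
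T\sum_{j=0}^J(2L+1)\frac{260b_j}r\cdot\frac{64}{b_j}=O(T\lambda^2/r).
\end{equation}

\subsubsection{The error.}
Each decision to reveal a variable depends only on what was revealed before.
Given $A$ and $U$, the joint density of $\theta$ and the revealed values is
therefore
\[
\varrho=\prod_kf(\theta_k)\prod_{u\text{ revealed}}
f(Z_u-\langle\theta,e_u\rangle).
\]
Its logarithmic derivative in $\theta_i$ is
\[
\mathcal{S}_i=\frac{f'}f(\theta_i)-\sum_{u\text{ revealed}}e_{u,i}
\frac{f'}f(h_u).
\]
Whether $u$ is revealed is determined by $\theta$, $U$ and the noise at higher
levels. Since $(f'/f)(h_u)$ has mean zero, the terms of $\mathcal{S}_i$ are
orthogonal, and
$\E[\mathcal{S}_i^2]=\pi^2(1+\E\sum_{u\text{ revealed}}e_{u,i}^2)$.

Let $\hat\phi$ be $\Gamma$ times the output of the algorithm on $v/\Gamma$. The
density $\varrho$ is continuously differentiable in $\theta_i$, and vanishes at
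$\theta_i=\pm1$. Integration by parts and \eqref{eq:slope} give
$\E[(\hat\phi_i-\psi_i)\mathcal{S}_i]=\bar\omega$. By the Cauchy--Schwarz
inequality, $\E[(\hat\phi_i-\psi_i)^2]\ge\bar\omega^2/\E[\mathcal{S}_i^2]$.
Averaging over $i$, and using the convexity of $s\mapsto1/s$,
inequality~\eqref{eq:info} and $m\ge r$, we obtain
\[
\frac1n\sum_i\E[(\hat\phi_i-\psi_i)^2]
=\Omega\Big(\frac1{1+m\lambda^2/r}\Big)=\Omega\Big(\frac r{m\lambda^2}\Big).
\]
Finally, we average over $A\in\mathcal{E}_1\cap\mathcal{E}_2$. Since
$(\hat\phi_i-\phi_i)^2\ge\frac12(\hat\phi_i-\psi_i)^2-(\phi_i-\psi_i)^2$,
inequality~\eqref{eq:average} yields $\Gamma^2R_1=\Omega(r/(m\lambda^2))$. This
proves Theorem~\ref{thm:minimax}(a). \qed

\subsection{Bounding the estimation error from below when there are many stages}

Here, we divide the coalitions into regions, and place an independent additive
game in each. Let $k=\lfloor n/4\rfloor$, and let $L$ be the least integer with
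$2^Lk\ge2T\log_2(2k+1)$. Then $2^L=O(m\lambda)$ and $L=O(\lambda)$. Choose $k$
disjoint pairs of players $(i,i')$, $i=1,\dots,k$, and put $y_i(x)=x_i-x_{i'}$.
From the other players, form $L$ disjoint blocks, each of
$\ell=\lfloor n/(4L)\rfloor$ pairs. Let $z_b(x)$ be the sum of the
corresponding differences over block $b$. The \textit{region} of $x$ is the
vector $\kappa(x)\in\{-1,1\}^L$ of the signs of the $z_b(x)$, where zero counts
as positive.

Draw an independent uniform vector $\xi_\kappa\in\{-1,1\}^k$ for each region.
Let $\beta=4\sqrt{n\lambda}$, and write $[s]_\beta$ for $s$ clipped to
$[-\beta,\beta]$. Define
\[
\gamma(x)=\min\Big\{1,\min_b\frac{|z_b(x)|}\beta\Big\},\qquad
u(x)=\gamma(x)\,[\langle\xi_{\kappa(x)},y(x)\rangle]_\beta,\qquad
v(x)=\frac{|x|+u(x)}2 .
\]
If adding a player preserves the region, then it changes either $\gamma$ by at
most $1/\beta$, or the inner product by at most $1$. If it changes the region,
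then $\gamma$ is zero at one of the two coalitions, and at most $1/\beta$ at
the other. In all cases, $u$ changes by at most $1$. Since
$u(\emptyset)=u(N)=0$, we have $v\in\mathcal{G}(1,1)\subseteq\mathcal{G}(r,1)$.

Under $\Pp$, the $y_i$ and $z_b$ are independent and symmetric. By Hoeffding's
inequality, the inner product exceeds $\beta-1$ in absolute value with
probability at most $2T^{-16}$. Outside this event, the marginal contribution
of player $i\le k$ to $u$ is $\gamma(x)\xi_{\kappa(x),i}$, and it always
differs from this by at most $1$. By the symmetry of the $z_b$,
\begin{equation}
\label{eq:regions}
\Big|\phi_i(v)-\frac12-\frac{\bar\gamma}{2^{L+1}}\sum_\kappa\xi_{\kappa,i}\Big|
\le T^{-16},\qquad\text{where }\ \bar\gamma=\int_0^1\E_{\Pp}[\gamma]\,dp .
\end{equation}
For $p\in[1/4,3/4]$, each $z_b$ takes any given value with probability
$O(\ell^{-1/2})$. Moreover, $\sqrt\ell/L$ tends to infinity with $n$, because
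$\lambda\le n^{1/4}$. By the union bound, $\min_b|z_b|=\Omega(\sqrt\ell/L)$
with probability at least $1/2$. Hence, $\bar\gamma=\Omega(\lambda^{-2})$.

Let the oracle return the integer
$\langle\xi_{\kappa(x)},y(x)\rangle\in[-k,k]$, which determines $v(x)$. The
transcript of the algorithm has entropy at most $T\log_2(2k+1)\le2^Lk/2$ bits.
By subadditivity, the $2^Lk$ signs $\xi_{\kappa,i}$ have conditional entropy at
least $1/2$ on average, given the transcript. The entropy of a sign is at most
its standard deviation, since the binary entropy of $s$ is at most
$2\sqrt{s(1-s)}$. By Jensen's inequality, their expected conditional variance
is therefore at least $1/4$ on average.

Each answer constrains only one of the vectors $\xi_\kappa$, so these vectors
remain independent given the transcript, however the coalitions were chosen.
Consequently, the expected conditional variances of the $k$ sums
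$\sum_\kappa\xi_{\kappa,i}$ add up to at least $2^Lk/4$. With
\eqref{eq:regions}, this gives
\[
R_\infty\ge\frac1{2n}\cdot\frac{\bar\gamma^2}{4^{L+1}}\cdot\frac{2^Lk}4-T^{-32}
=\Omega\Big(\frac1{m\lambda^5}\Big),
\]
which completes the proof of Theorem~\ref{thm:minimax}. \qed

\section{Conclusions and Future Work}
\label{sec:conc}

We studied the error of Shapley value estimation when marginal contributions
are occasionally much larger than their mean. Up to logarithmic factors, the
dependence on the range found by Maleki \textit{et al.} is optimal for
algorithms that choose their coalitions in advance. A second stage divides the
variance term by the number of players in every game, at the price of the term
$\mu\mu_i$, and it removes the range altogether in monotone games. Further
stages bring at most a logarithmic gain in the worst case. We have not tried to
optimise the constants or the powers of $\lambda$, and determining the latter
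remains open. It would also be useful to know whether a second stage is still
necessary in narrower classes, such as weighted voting games.

\begin{thebibliography}{99}

\bibitem{burgess} Burgess, M.A., Chapman, A.C.: Approximating the Shapley value
using stratified empirical Bernstein sampling. In: IJCAI, pp. 73--81 (2021)

\bibitem{castro17} Castro, J., G\'omez, D., Molina, E., Tejada, J.: Improving
polynomial estimation of the Shapley value by stratified random sampling with
optimum allocation. Computers \& Operations Research 82, 180--188 (2017)

\bibitem{castro09} Castro, J., G\'omez, D., Tejada, J.: Polynomial calculation
of the Shapley value based on sampling. Computers \& Operations Research 36,
1726--1730 (2009)

\bibitem{cs} Chakrabarty, D., Seshadhri, C.: Adaptive Boolean monotonicity
testing in total influence time. arXiv:1801.02816 (2018)

\bibitem{chen25} Chen, T., Seshadri, A., Villani, M.J., et al.: A unified
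framework for provably efficient algorithms to estimate Shapley values. In:
NeurIPS (2025)

\bibitem{junta} Chen, X., Servedio, R.A., Tan, L.-Y., Waingarten, E., Xie, J.:
Settling the query complexity of non-adaptive junta testing. In: CCC (2017)

\bibitem{deville} Deville, J.-C., Till\'e, Y.: Unequal probability sampling
without replacement through a splitting method. Biometrika 85, 89--101 (1998)

\bibitem{giles} Giles, M.B.: Multilevel Monte Carlo path simulation. Operations
Research 56, 607--617 (2008)

\bibitem{gill} Gill, R.D., Levit, B.Y.: Applications of the van Trees
inequality: a Bayesian Cram\'er--Rao bound. Bernoulli 1, 59--79 (1995)

\bibitem{ht} Horvitz, D.G., Thompson, D.J.: A generalization of sampling
without replacement from a finite universe. Journal of the American Statistical
Association 47, 663--685 (1952)

\bibitem{jia} Jia, R., et al.: Towards efficient data valuation based on the
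Shapley value. In: AISTATS (2019)

\bibitem{kms} Khot, S., Minzer, D., Safra, M.: On monotonicity testing and
Boolean isoperimetric type theorems. In: FOCS (2015)

\bibitem{svarm} Kolpaczki, P., Bengs, V., Muschalik, M., H\"ullermeier, E.:
Approximating the Shapley value without marginal contributions. In: AAAI (2024)

\bibitem{adalina} Li, W., Yu, Y., Low, B.K.H.: Adalina: adaptive linear
approximation for the Shapley value and beyond. In: ICML (2026).
arXiv:2604.08438

\bibitem{ease} Liu, Z., Lee, K., Zhang, Y., Tang, W.: First-order efficiency
for probabilistic value estimation via a statistical viewpoint.
arXiv:2605.02827 (2026)

\bibitem{maleki} Maleki, S., Tran-Thanh, L., Hines, G., Rahwan, T., Rogers, A.:
Bounding the estimation error of sampling-based Shapley value approximation.
arXiv:1306.4265 (2013)

\bibitem{musco} Musco, C., Witter, R.T.: Provably accurate Shapley value
estimation via leverage score sampling. In: ICLR (2025)

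\bibitem{owen} Owen, G.: Multilinear extensions of games. Management Science
18, 64--79 (1972)

\bibitem{rhee} Rhee, C.-H., Glynn, P.W.: Unbiased estimation with square root
convergence for SDE models. Operations Research 63, 1026--1043 (2015)

\bibitem{ron} Ron, D., Rubinfeld, R., Safra, M., Weinstein, O.: Approximating
the influence of a monotone Boolean function in $O(\sqrt n)$ query complexity.
arXiv:1101.5345 (2011)

\bibitem{shapley} Shapley, L.S.: A value for $n$-person games. In:
Contributions to the Theory of Games II, pp. 307--317. Princeton University
Press (1953)

\bibitem{srinivasan} Srinivasan, A.: Distributions on level-sets with
applications to approximation algorithms. In: FOCS (2001)

\bibitem{uribarri} Uribarri, G., Matakos, A.: The price of exact Shapley
values: lower bounds by interaction order, deterministic rules, and ArraySHAP.
arXiv:2612.00325 (2026)

\bibitem{zhang} Zhang, Y., Duchi, J.C., Jordan, M.I., Wainwright, M.J.:
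Information-theoretic lower bounds for distributed statistical estimation with
communication constraints. In: NIPS (2013)

\end{thebibliography}

\end{document}
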